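\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[square,numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\tA}{\widetilde A}
\newcommand{\tK}{\widetilde K}
\newcommand{\tG}{\widetilde G}
\newcommand{\R}{\mathbb R}
\newcommand{\Mean}{\mathbb M}
\newcommand{\e}{\mathbf e}
\newcommand{\dd}{\,d}

\title{On the Convergence and Correction of\\ Diagonal HiPPO Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diagonal state space models are often initialized by deleting the rank-one part of the HiPPO matrix used in S4. The usual justification is a theorem of Gu, Gupta, Goel and R\'e, according to which the diagonal kernel tends to the S4 kernel as the state size $N$ grows. Later work proved that outputs converge on sufficiently smooth inputs, and that the systems do not converge in operator norm. This work determines the limit precisely. We show that the diagonal kernel equals the S4 kernel plus an explicit Hardy--Littlewood sum, up to a vanishing error. As a consequence, at every fixed positive time the kernel is unbounded in $N$, both above and below. Nevertheless, outputs converge uniformly in time for every input in $L^p$ with $1<p<\infty$, with no smoothness assumption, and this fails for $p=1$. We find the worst-case error on Sobolev balls of every order, including its leading constant. Finally, we show that truncating the input vector, with the state matrix unchanged, makes the kernels themselves converge uniformly. The $L^2$ error then has order $1/N$, which is the best possible for this state matrix.
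\end{abstract}

\section{Introduction}

State space models (SSMs) process a sequence by convolving it with the impulse response of a linear system. In S4~\citep{s4}, this system is built from the HiPPO-LegS matrix~\citep{hippo}, whose basis kernels are Legendre polynomials in an exponentially warped time variable~\citep{train}. The matrix is the sum of a normal matrix and a rank-one matrix. DSS~\citep{dss}, S4D~\citep{s4d} and S5~\citep{s5} keep only the normal part, which gives a much simpler diagonal model.

The main theorem of Gu, Gupta, Goel and R\'e~\citep[Theorem 3]{s4d} explains why this can work: the basis kernels of the diagonal model tend to those of S4 as $N\to\infty$. The theorem does not name a mode of convergence, and its proof passes to the limit formally. The strongest rigorous version we know is due to Yu, Nigmetov, Morozov, Mahoney and Erichson~\citep{yu}. They prove that each output coordinate converges in $L^2$ when the Fourier transform of the input decays fast enough, and that convergence in operator norm fails.

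Three questions remain. What does the kernel itself look like for large $N$? Which inputs give convergent outputs, and at what rate? Can the same diagonal matrix reproduce the S4 kernels in a strong sense? We answer all three.

\begin{itemize}[leftmargin=*,itemsep=0pt]
\item We find the \textbf{second term} of the diagonal kernel. It is a trigonometric sum whose size does not decrease with $N$. We deduce that pointwise convergence fails at \emph{every} time, while convergence on average over $N$ holds at all but countably many times (Section~\ref{sec:kernel}).
\item We \textbf{remove the smoothness assumption} on the input, and identify exactly which pairs of Lebesgue norms give convergence. We also obtain sharp rates and constants, and a bound for the whole state vector (Section~\ref{sec:outputs}).
\item We give a \textbf{corrected initialization}, which changes only the input vector. Its basis kernels converge uniformly on $[0,\infty)$, and its $L^2$ error is optimal up to a constant factor (Section~\ref{sec:repair}).
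\end{itemize}
All proofs are in Appendix~\ref{sec:proofs}.

\section{Background}

\paragraph{Continuous State Space Models}
The system $x'=Ax+Bu$, $y=Cx$ has basis kernels $K(t)=e^{tA}B$, and its state is $x=K*u$. Kernels are extended by zero to $t<0$. We write $\|\cdot\|_p$ for the norm of $L^p(\R)$, using the Euclidean norm $|\cdot|$ on vectors, and
\[
\widehat u(\omega)=\int u(t)e^{-i\omega t}\dd t,\qquad
\|u\|_{H^\sigma}^2=\frac1{2\pi}\int(1+\omega^2)^\sigma|\widehat u(\omega)|^2\dd\omega .
\]

\paragraph{S4 and S4D}
For $0\le n,k<N$, the HiPPO-LegS matrices and the normal approximation are
\[
B_n=\sqrt{2n+1},\qquad
A_{nk}=-\begin{cases}B_nB_k&n>k\\ n+1&n=k\\0&n<k,\end{cases}
\qquad \tA=A+\tfrac12BB^\top .
\]
The matrix $\tA$ is called $A^{(N)}$ in~\citep{s4d}. Since $\tA+\frac12I$ is skew-symmetric, $\tA$ is unitarily equivalent to a diagonal matrix, which is the S4D-LegS state matrix. Put
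\[
K(t)=e^{tA}B,\qquad \tK(t)=e^{t\tA}B/2,\qquad E=\tK-K .
\]
Because $A$ is triangular, $K_n$ is the same for all $N>n$. The functions $\tK_n$ and $E_n$ depend on $N$, and \citep[Theorem 3]{s4d} asserts that $E_n\to0$.

\paragraph{Known Convergence Results}
Smith, Warrington and Linderman~\citep{s5} carried the argument of~\citep{s4d} over to several input channels. Yu et al.~\citep{yu} computed the transfer function of $E_n$, and their formula is our starting point. They proved that $\|E_n*u\|_2=O(\sqrt{n+1}/N)$ if $u\in L^2$ and $|\widehat u(\omega)|=O(|\omega|^{-q})$ for some $q>1/2$. They also proved that the transfer function does not tend to zero uniformly, and reported from experiments that the outputs do not converge for a Dirac input.

\paragraph{Hardy--Littlewood Sums}
The function $\sum_{m\ge1}m^{-1}\sin(x/m)$ was introduced by Hardy and Littlewood~\citep{hl}, who showed that it is unbounded. Delange obtained two-sided oscillation bounds, and Codec\`a proved almost periodicity in mean square. Kuznetsov~\citep{kuz} surveys these results and shortens the sum using van der Corput estimates, as we will do for the kernel. Our sum has additional phases, and we need its values on a prescribed quadratic sequence, so the classical results do not apply directly.

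\section{The Diagonal Kernel at Large State Size}\label{sec:kernel}

\subsection{The Second Term}

Define
\[
W_N(t)=\frac2\pi\sum_{\substack{1\le m\le N^{3/5}\\ m\text{ odd}}}\frac1m\sin\left(\Big(\frac{N^2}{\pi m}-\frac{\pi m}{6}\Big)t\right).
\]

\begin{theorem}\label{thm:second}
Fix $n\ge0$. As $N\to\infty$, uniformly for $t$ in compact subsets of $(0,\infty)$,
\begin{equation}\label{eq:second}
\tK_n(t)=K_n(t)+\sqrt{2n+1}\,e^{-t/2}\,W_N(t)+O(N^{-1/15}).
\end{equation}
Moreover, for every $N\ge n+2$,
\begin{equation}\label{eq:energy}
\|\tK_n-K_n\|_2^2=\frac{2n+1}{4}-\frac{3n^2+3n+1}{2N^2}.
\end{equation}
\end{theorem}

The two terms in \eqref{eq:second} come from opposite ends of the spectrum of $\tA$. The slow modes add up to the S4 kernel, the intermediate modes cancel, and the fastest modes produce $W_N$. Up to scale, the same function $W_N$ appears in every basis kernel. We have not optimized the exponent $1/15$.

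\subsection{Behavior at a Fixed Time}

At $t=0$ we have $\tK_n(0)=K_n(0)/2$ for all $N$. The next result covers every other time. For a sequence $F(N)$, let $\Mean[F]=\lim_{X\to\infty}X^{-1}\sum_{n<N\le X}F(N)$ be its mean over the state size.

\begin{theorem}\label{thm:point}
Fix $n\ge0$ and $t>0$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item For every $L>0$, the sets $\{N:\tK_n(t)>L\}$ and $\{N:\tK_n(t)<-L\}$ have positive lower density. In particular,
\[
\limsup_{N\to\infty}\tK_n(t)=+\infty,\qquad\liminf_{N\to\infty}\tK_n(t)=-\infty .
\]
\item If $t/\pi^2$ is irrational, then $\Mean[\tK_n(t)]=K_n(t)$ and $\Mean[E_n(t)^2]=\frac{2n+1}{4}e^{-t}$.
\item The hypothesis in (ii) cannot be dropped: at $t=2\pi^2$ we have $\Mean[\tK_n(t)]>K_n(t)$.
\end{enumerate}
\end{theorem}

Thus the limit in~\citep[Theorem 3]{s4d} holds pointwise at no time, but holds as a Ces\`aro limit outside a countable set of times.

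\section{Convergence of Outputs}\label{sec:outputs}

Convolution averages out the fast oscillations of $W_N$. We show that it does so under very weak assumptions.

\paragraph{Inputs without Smoothness.}
Although the kernels are unbounded as $N\to\infty$, they stay bounded in every $L^q$ with $q$ finite.

\begin{theorem}\label{thm:lp}
For each $1\le q<\infty$ there is a constant $C_q$ such that $\|E_n\|_q\le C_q\sqrt{2n+1}$ for all $N>n\ge0$. Furthermore, fix $n$, and let $1\le p<\infty$ and $p\le r\le\infty$. Then
\[
\|\tK_n*u-K_n*u\|_r\to0\quad\text{for every }u\in L^p(\R)
\]
if and only if $(p,r)\ne(1,\infty)$.
\end{theorem}

The case $p=r=2$ gives the convergence in~\citep{yu} without the decay hypothesis. The case $r=\infty$ gives convergence uniformly in time.

\paragraph{Sharp Rates.}
Let $\varepsilon_\sigma=\sup\{\|E_n*u\|_\infty:\|u\|_{H^\sigma}\le1\}$ be the worst error over all times and all inputs in a Sobolev ball.

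\begin{theorem}\label{thm:rates}
In (i) and (ii), $n$ is fixed and $N\to\infty$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item The worst-case error satisfies
\[
\varepsilon_\sigma^2\sim\begin{cases}
\displaystyle 2(2n+1)N^{-4\sigma}\sum_{m\ge1\text{ odd}}(\pi m)^{2\sigma-2}&0\le\sigma<\frac12,\\[3ex]
\displaystyle \frac{2(2n+1)}{\pi}\,\frac{\log N}{N^2}&\sigma=\frac12,\\[2ex]
\displaystyle \frac{1}{2\pi N^2}\int\frac{\omega^2|\widehat K_n(\omega)|^2}{(1+\omega^2)^{\sigma}}\dd\omega&\sigma>\frac12 .
\end{cases}
\]
\item If $u\in L^2$ and $|\widehat u(\omega)|=O(|\omega|^{-q})$ at infinity for some $q>\frac12$, then $N\|E_n*u\|_2\to\|(K_n*u)'\|_2$.
\item For all $N$ and all $u\in H^1$, the error in the whole state vector obeys
\[
\Big(\sum_{n<N}\|E_n*u\|_2^2\Big)^{1/2}\le\frac2N\|u'\|_2 ,
\]
and $2$ is the smallest constant valid for all $N$. For $\sigma\ge0$, the left side tends to zero for every $u\in H^\sigma$ if and only if $\sigma\ge\frac12$.
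\end{enumerate}
\end{theorem}

Part (ii) supplies the exact constant in the theorem of Yu et al. Part (iii) is relevant to the way S4D is initialized. If $C$ has independent centered entries of variance one, the sum in (iii) is the expected squared $L^2$ error of the output $y$.

\paragraph{Discretized Kernels.}
The entries of the zero-order hold kernel with step $\Delta$ are samples of $K_n*\mathbf 1_{[0,\Delta]}$, and $\mathbf 1_{[0,\Delta]}\in H^\sigma$ for all $\sigma<\frac12$. For fixed $\Delta$ and any $\delta>0$, the discretized kernels therefore converge uniformly at rate $O(N^{-1+\delta})$. This reconciles Theorem~\ref{thm:point} with the zero-order hold plots in~\citep{s4d}.

\section{Correcting the Initialization}\label{sec:repair}

The term $W_N$ is present because the vector $B/2$ excites the fastest modes of $\tA$ strongly. It can be removed without touching the state matrix. For $1\le M<N$, replace $B/2$ by
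\[
b_M=(B_0,\dots,B_{M-1},0,\dots,0)^\top .
\]
Note that there is no factor $\frac12$. Let $\mathcal V_N$ be the span of the functions $e^{\lambda t}$ on $[0,\infty)$, where $\lambda$ runs over the eigenvalues of $\tA$. This space contains $Ce^{t\tA}b$ for every choice of $b$ and $C$.

\begin{theorem}\label{thm:repair}
Let $1\le M<N$, and put $D_n(t)=(e^{t\tA}b_M)_n-K_n(t)$ for $n<M$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item With an absolute constant $C_0$,
\[
\sup_{t\ge0}|D_n(t)|\le C_0\sqrt{2n+1}\,\frac{M^2\log N}{N},
\qquad
\sum_{n<M}\|D_n\|_2^2=\frac{M^3(M-\frac12)}{N^2}.
\]
\item For any $f_0,\dots,f_{M-1}\in\mathcal V_N$,
\[
\sum_{n<M}\|f_n-K_n\|_2^2\ge\frac{M^4}{4(N+M^2)^2}.
\]
\end{enumerate}
\end{theorem}

With $M=\lfloor N^{1/3}\rfloor$, for example, every basis kernel converges to its S4 counterpart uniformly on $[0,\infty)$ and in $L^2$. Whenever $M^2\le N$, no choice of input vector and readouts can reduce the joint $L^2$ error of the first $M$ kernels by more than a factor of $4$.

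\paragraph{Comparison to Earlier Results.}
Table~\ref{tab:compare} summarizes how these results sharpen~\citep[Theorem 3]{s4d} beyond~\citep{yu}.

\begin{table}[ht]
\centering\small
\caption{(\textbf{Convergence of the diagonal model to S4.})}\label{tab:compare}
\begin{tabular}{@{}lll@{}}
\toprule
 & Yu et al.~\citep{yu} & This work\\
\midrule
Kernel & non-convergence observed & explicit second term; unbounded at every $t>0$\\
Inputs & Fourier decay of order $q>\frac12$ & all of $L^p$, $1\le p<\infty$\\
Output norm & $L^2$ & every $L^r$, $r\ge p$, except $(p,r)=(1,\infty)$\\
Rate & $O(\sqrt{n+1}/N)$ per coordinate & exact constants; $2\|u'\|_2/N$ for the whole state\\
Remedy & a different state matrix & same state matrix; optimal $L^2$ rate\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

The diagonal HiPPO kernel differs from the S4 kernel by an explicit oscillating sum. This sum prevents pointwise convergence at every time, but its effect on each output coordinate vanishes for every finite-energy input. Truncating the input vector removes it and gives the best $L^2$ rate that the diagonal matrix allows. These results concern the models at initialization. Whether the corrected input vector also helps in training is an empirical question that we have not studied.

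\begin{thebibliography}{99}
\bibitem{clark} D.~N. Clark. One dimensional perturbations of restricted shifts. \emph{J. Analyse Math.}, 25:169--191, 1972.
\bibitem{model} S.~R. Garcia and W.~T. Ross. Model spaces: a survey. arXiv:1312.5018, 2013.
\bibitem{hippo} A.~Gu, T.~Dao, S.~Ermon, A.~Rudra, and C.~R\'e. HiPPO: Recurrent memory with optimal polynomial projections. In \emph{NeurIPS}, 2020.
\bibitem{s4} A.~Gu, K.~Goel, and C.~R\'e. Efficiently modeling long sequences with structured state spaces. In \emph{ICLR}, 2022.
\bibitem{s4d} A.~Gu, A.~Gupta, K.~Goel, and C.~R\'e. On the parameterization and initialization of diagonal state space models. In \emph{NeurIPS}, 2022. arXiv:2206.11893.
\bibitem{train} A.~Gu, I.~Johnson, A.~Timalsina, A.~Rudra, and C.~R\'e. How to train your HiPPO: State space models with generalized orthogonal basis projections. In \emph{ICLR}, 2023.
\bibitem{dss} A.~Gupta, A.~Gu, and J.~Berant. Diagonal state spaces are as effective as structured state spaces. In \emph{NeurIPS}, 2022.
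\bibitem{hl} G.~H. Hardy and J.~E. Littlewood. Notes on the theory of series (XX): On Lambert series. \emph{Proc. London Math. Soc. (2)}, 41:257--270, 1936.
\bibitem{kuz} A.~Kuznetsov. Asymptotic approximations to the Hardy--Littlewood function. arXiv:1204.2012, 2012.
\bibitem{liu} X.~Liu et al. Diagonal state space models are rational dictionaries: Closed-form orthogonalization removes kernel-bank collapse. arXiv:2612.21828, 2026.
\bibitem{s5} J.~T.~H. Smith, A.~Warrington, and S.~W. Linderman. Simplified state space layers for sequence modeling. In \emph{ICLR}, 2023.
\bibitem{titch} E.~C. Titchmarsh. \emph{The Theory of the Riemann Zeta-Function}. Second edition, Oxford University Press, 1986.
\bibitem{yu} A.~Yu, A.~Nigmetov, D.~Morozov, M.~W. Mahoney, and N.~B. Erichson. Robustifying state-space models for long sequences via approximate diagonalization. In \emph{ICLR}, 2024. arXiv:2310.01698.
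\end{thebibliography}

\appendix
\section{Proofs}\label{sec:proofs}

We write $f\ll g$ for $f=O(g)$, $f\asymp g$ for $f\ll g\ll f$, and $\e(x)=e^{2\pi ix}$.

\subsection{Transfer Functions}

Let $G(s)=(s-A)^{-1}B$ and $\tG(s)=(s-\tA)^{-1}B/2$ be the Laplace transforms of $K$ and $\tK$. Define
\[
\Theta_M(s)=\prod_{k=0}^{M-1}\frac{s-k}{s+k+1},\qquad\Theta=\Theta_N,\qquad Z=\frac{1-\Theta}{1+\Theta},\qquad\rho(\omega)=\Re Z(i\omega).
\]
The formula for $\tG$ below is equivalent to~\citep[Lemma 1]{yu}; we include a short proof. In classical terms, the $G_n$ form a Takenaka--Malmquist basis for the Blaschke product $\Theta$ on $\Re s>-\frac12$, and Lemma~\ref{lem:spectral} describes a Clark measure of $\Theta$~\citep{clark,model}. See~\citep{liu} for another use of such bases in SSMs.

\begin{lemma}\label{lem:transfer}
For $n<N$ and $1\le M\le N$,
\[
G_n=\frac{B_n\Theta_n}{s+n+1},\qquad\sum_{k<M}B_kG_k=1-\Theta_M,\qquad\tG=\frac{G}{1+\Theta},
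\]
\[
(s-\tA)^{-1}b_M-(s-A)^{-1}b_M=G\cdot\frac{\Theta}{1+\Theta}\cdot\frac{1-\Theta_M}{\Theta_M}.
\]
The characteristic polynomial of $\tA$ is $\chi(s)=\frac12\prod_{k=1}^N(s+k)+\frac12\prod_{k=0}^{N-1}(s-k)$.
\end{lemma}

\begin{proof}
Let $(s-A)x=b_M$, where $b_N=B$, and put $c_n=\sum_{k<n}B_kx_k$. For $n<M$, row $n$ reads $(s+n+1)x_n=B_n(1-c_n)$. Hence $1-c_{n+1}=(1-c_n)\frac{s-n}{s+n+1}$, which gives the first two identities. For $n\ge M$ we get instead $c_{n+1}=c_n\frac{s-n}{s+n+1}$. So $B^\top(s-A)^{-1}b_M=(1-\Theta_M)\Theta/\Theta_M$.

Since $1-\frac12B^\top G=\frac12(1+\Theta)$, the rank-one update formulas give
\[
(s-\tA)^{-1}=(s-A)^{-1}+\frac{G\,B^\top(s-A)^{-1}}{1+\Theta},\qquad\chi(s)=\tfrac12(1+\Theta)\det(s-A).
\]
The remaining claims follow.
\end{proof}

On the imaginary axis $s=i\omega$ the products telescope:
\begin{equation}\label{eq:axis}
|\Theta_M|^2=\frac{\omega^2}{\omega^2+M^2},\qquad|G_n|^2=|\Theta_n|^2-|\Theta_{n+1}|^2\le\frac{2n+1}{1+\omega^2},\qquad\sum_{n<M}|G_n|^2=\frac{M^2}{\omega^2+M^2}.
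\end{equation}
For $\Re s>-\frac12$ we have $\big|\frac{s-k}{s+k+1}\big|^2=1-\frac{(2k+1)(2\Re s+1)}{|s+k+1|^2}$. Since $\sum_{k<N}(2k+1)=N^2$, this gives
\begin{equation}\label{eq:decay}
|\Theta(s)|^2\le\exp\Big(-\frac{(2\Re s+1)N^2}{|s+N|^2}\Big).
\end{equation}
Summing the logarithms of the factors $1-\frac{2k+1}{s+k+1}$ also gives
\begin{equation}\label{eq:scaling}
\Theta(N^2\zeta)\to e^{-1/\zeta}\quad\text{locally uniformly for }\zeta\in\mathbb C\setminus\{0\}.
\end{equation}

Next put $a_k=k+\frac12$ and
\[
\phi(\omega)=2\sum_{k<N}\operatorname{arccot}\frac{\omega}{a_k},\qquad\tau(\omega)=-\phi'(\omega)=\sum_{k<N}\frac{2a_k}{a_k^2+\omega^2}.
\]
The function $\phi$ decreases from $2\pi N$ to $0$ on $\R$. For $m=1,3,\dots,2N-1$, define $\omega_m$ by $\phi(\omega_m)=\pi m$, and set $\lambda_m=-\frac12+i\omega_m$ and $w_m=1/\tau(\omega_m)$. Then $\omega_{2N-m}=-\omega_m$ and $w_{2N-m}=w_m$. From now on, $m$ is always odd and positive.

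\begin{lemma}\label{lem:spectral}
The $\lambda_m$ are the eigenvalues of $\tA$, and
\[
\tG(s)=\sum_m\frac{w_mG(\lambda_m)}{s-\lambda_m},\qquad Z(s)=\sum_m\frac{2w_m}{s-\lambda_m},\qquad\sum_mw_m=\frac{N^2}4 .
\]
For $m\le N$ we have $0\le\omega_m\le N^2/(\pi m)$ and $w_m\le2N^2/m^2$.
\end{lemma}

\begin{proof}
We have $\Theta(-\frac12+i\omega)=e^{i\phi(\omega)}$. So $\Theta(\lambda_m)=-1$ and $\Theta'(\lambda_m)=\tau(\omega_m)$. This identifies all $N$ roots of $\chi$ and the residues of $\tG$. The formula for $Z=B^\top\tG$ follows from $B^\top G(\lambda_m)=2$. The sum of the weights follows from $sZ(s)\to|B|^2/2=N^2/2$ as $s\to\infty$. The last two bounds follow from $\phi(0)=\pi N$, from $\phi(\omega)\le N^2/\omega$ for $\omega>0$, and from $\tau(\omega)\ge N^2/(N^2+\omega^2)$.
\end{proof}

\begin{lemma}\label{lem:density}
The following hold, with absolute implied constants.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
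\item On the imaginary axis, $|\Theta/(1+\Theta)|^2=\omega^2\rho/N^2$. Hence $|\widehat E_n|^2=\omega^2|G_n|^2\rho/N^2$.
\item $\frac1{2\pi}\int\rho=N^2/4$, and $\frac1\pi\int\frac{x\rho(\omega)}{x^2+\omega^2}\dd\omega=Z(x)$ for $x>0$.
\item If $F$ is a linear combination of the functions $(\omega^2+k^2)^{-1}$, $k=1,\dots,N-1$, then $\int F\rho=\int F$.
\item For $x\ge\frac34$, we have $|\Theta(x)|\le\exp(-\frac14\min(x,N^2/x))$ and $0<Z(x)\ll\min(1,N^2/x)$.
\item $\int_{-R}^R\rho\ll\min(R,N^2)$ for $R\ge1$, and $\rho\to1$ locally uniformly as $N\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from $\Re Z=(1-|\Theta|^2)/|1+\Theta|^2$ and \eqref{eq:axis}. By Lemma~\ref{lem:spectral},
\begin{equation}\label{eq:rho}
\rho(\omega)=\sum_m\frac{w_m}{\frac14+(\omega-\omega_m)^2}.
\end{equation}
Integrating gives the first identity in (b), and the second is Poisson's formula. For (c), note that $\Theta(k)=0$, and so $Z(k)=1$, for $k=1,\dots,N-1$.

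The first bound in (d) follows from \eqref{eq:decay}, and it gives $Z(x)\ll1$ for $x\le N$. For $x>N$ we have $\Theta(x)>0$, so $Z(x)<1$. Lemma~\ref{lem:spectral} gives $Z(x)\le N^2/(2x)$. Finally, (b) gives $\int_{-R}^R\rho\le2\pi RZ(R)$, and $\rho\to1$ because $|\Theta(i\omega)|\le|\omega|/N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:second}}

By \eqref{eq:axis},
\begin{equation}\label{eq:partial}
\omega^2|G_n(i\omega)|^2=2n+1+\frac{n^4}{\omega^2+n^2}-\frac{(n+1)^4}{\omega^2+(n+1)^2}.
\end{equation}
Plancherel's theorem and Lemma~\ref{lem:density}(a)--(c) give $\|E_n\|_2^2=\frac{2n+1}4+\frac{n^3-(n+1)^3}{2N^2}$, which is \eqref{eq:energy}.

For \eqref{eq:second} we use van der Corput's tests~\citep[Theorems 5.9 and 5.11]{titch}. If $f$ is real and smooth on an interval $I$ of length at most $J$, where $J\ge1$, then
\begin{align}
|f''|\asymp\mu\text{ on }I&\ \Longrightarrow\ \sum_{j\in I}\e(f(j))\ll J\mu^{1/2}+\mu^{-1/2},\label{eq:vdc2}\\
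|f'''|\asymp\mu\text{ on }I&\ \Longrightarrow\ \sum_{j\in I}\e(f(j))\ll J\mu^{1/6}+J^{1/2}\mu^{-1/6}.\label{eq:vdc3}
\end{align}
Below, $N$ is large, and constants may depend on $n$ and on the compact set containing $t$.

Let $g(\omega)=G_n(-\frac12+i\omega)$, which is the Fourier transform of $e^{t/2}K_n(t)$. For $\omega\ge1$ it satisfies $g(\omega)=B_n/(i\omega)+O(\omega^{-2})$ and $g'(\omega)\ll\omega^{-2}$. Put $\gamma(\omega)=e^{-\omega^2/N}$ and $h=(1-\gamma)g/\tau$. By Lemma~\ref{lem:spectral} and conjugate symmetry,
\begin{equation}\label{eq:split}
e^{t/2}\tK_n(t)=\sum_m\gamma(\omega_m)w_mg(\omega_m)e^{i\omega_mt}+2\Re\sum_{\omega_m>0}h(\omega_m)e^{i\omega_mt}.
\end{equation}

\paragraph{Slow modes.}
Write $z=s+\frac12$. The first sum in \eqref{eq:split} is the sum of the residues of $\tG_n(s)e^{tz+z^2/N}$. It therefore equals
\[
\frac1{2\pi i}\Big(\int_{\Re s=0}-\int_{\Re s=-1}\Big)\tG_n(s)e^{tz+z^2/N}\dd s .
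\]
Let $\omega=\Im s$ and $\eta=|\omega|/\sqrt{\omega^2+N^2}$. On the first line $|\Theta|=\eta$. On the second line $|\Theta|=1/\eta$, because $\Theta(-1-s)=1/\Theta(s)$. On both lines $|G_n|\ll1/|\omega|$. Hence $|\tG_n-G_n|$ on the first line and $|\tG_n|$ on the second are both
\[
\ll\frac1{|\omega|}\cdot\frac{\eta}{1-\eta}\ll\frac{N+|\omega|}{N^2}.
\]
The exponential factor is $O(\gamma(\omega))$, so these parts contribute $O(N^{-1/2})$.

What remains is the integral with $G_n$ in place of $\tG_n$ on $\Re s=0$. Moving it to $\Re s=-\frac12$ gives $\frac1{2\pi}\int g(\omega)\gamma(\omega)e^{i\omega t}\dd\omega$. This is the convolution of $e^{t/2}K_n(t)$ with a Gaussian density of variance $2/N$. The function $e^{t/2}K_n(t)$ is bounded, and is Lipschitz on $(0,\infty)$. So the first sum in \eqref{eq:split} equals $e^{t/2}K_n(t)+O(N^{-1/2})$.

\paragraph{Intermediate modes.}
Consider the terms of the second sum with $m>N^{3/5}$. They have $\omega_m\le N^{7/5}$ by Lemma~\ref{lem:spectral}. There are $O(\log N)$ terms with $\omega_m\le1$, since $\tau\ll\log N$, and each is $O(1/N)$. Split the others into dyadic blocks $R<\omega_m\le2R$.

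Let $T=\tau(R)$. Comparing the defining sums term by term shows that $\tau\asymp T$ and $|\tau'|\asymp|\tau'(R)|$ on a block. Splitting these sums at $a_k=R$ gives
\[
1\ll T\ll\log N,\quad|\tau'(R)|\asymp\frac1R\quad(1\le R\le N);\qquad
T\asymp\frac{N^2}{R^2},\quad|\tau'(R)|\asymp\frac{N^2}{R^3}\quad(R\ge N).
\]
For real $j$, define $\omega(j)$ by $\phi(\omega(j))=\pi(2j+1)$, and let $f(j)=t\omega(j)/2\pi$. A block corresponds to a $j$-interval of length $O(RT)$, and $RT\gg1$. From $\omega'(j)=-2\pi/\tau$ we get
\[
f''=-\frac{2\pi t\,\tau'}{\tau^3},\qquad f'''=\frac{4\pi^2t\,(\tau\tau''-3\tau'^2)}{\tau^5}.
\]
Since $1-\gamma$ and $1/\tau$ are monotone, the supremum and total variation of $h$ on a block are $O(\min(1,R^2/N)/(RT))$. We now apply partial summation in three ranges.
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item For $R\le N$, use \eqref{eq:vdc2} with $\mu=1/(RT^3)$. The block contributes $\ll\min(1,R^2/N)R^{-1/2}(\log N)^{1/2}$.
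\item For $N<R\le N^{5/4}$, use \eqref{eq:vdc2} with $\mu=R^3/N^4$. The block contributes $\ll R^{3/2}N^{-2}+R^{-1/2}$.
\item For $N^{5/4}<R\le N^{7/5}$, we have $\tau\sim N^2/\omega^2$, $\tau'\sim-2N^2/\omega^3$ and $\tau''\sim6N^2/\omega^4$ uniformly. So $\tau\tau''-3\tau'^2\sim-6N^4/\omega^6$, and \eqref{eq:vdc3} applies with $\mu=R^4/N^6$. The block contributes $\ll R^{2/3}N^{-1}+R^{-1/6}$.
\end{itemize}
Summed over dyadic $R$, the three ranges give $O(N^{-1/4}\sqrt{\log N})$, $O(N^{-1/8})$ and $O(N^{-1/15})$.

\paragraph{Fast modes.}
Let $m\le N^{3/5}$ and $y=N^2/\omega_m$. On $[0,1]$ we have $\frac\pi4x\le\arctan x\le x$. Thus $\phi(N)\ge\pi N/4>\pi m$, so $\omega_m>N$, and then $y\asymp m$. Expanding the arctangents and using $\sum_{k<N}a_k^3=N^4/4-N^2/8$ gives
\[
\pi m=y-\frac{y^3}{6N^2}+O\Big(\frac{m^5}{N^4}\Big),
\qquad\text{and so}\qquad
\omega_m=\frac{N^2}{\pi m}-\frac{\pi m}6+O\Big(\frac{m^3}{N^2}\Big).
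\]
(The inverse law, and an offset of size $0.5236\approx\pi/6$ at $m=1$, were observed numerically in~\citep{s4d}.) Also $\tau(\omega_m)=N^2\omega_m^{-2}(1+O(m^2/N^2))$ and $\gamma(\omega_m)\le e^{-N}$. Therefore
\[
h(\omega_m)=\frac{B_n}{i\pi m}\Big(1+O\Big(\frac{m^2}{N^2}\Big)\Big).
\]
These modes contribute $B_nW_N(t)+O(\sum_{m\le N^{3/5}}m^2/N^2)=B_nW_N(t)+O(N^{-1/5})$ to \eqref{eq:split}. This proves \eqref{eq:second}.\qed

\subsection{Proof of Theorem~\ref{thm:point}}

Put $\alpha=t/(2\pi^2)$ and $\psi_m(N)=2\pi\alpha N^2/m-\pi mt/6$. Let $W^Q_N=\frac2\pi\sum_{m\le Q}m^{-1}\sin\psi_m(N)$. We use two classical facts. By Weyl's theorem, $\Mean[\e(\beta N^2)]=0$ for irrational $\beta$. By Gauss's evaluation, the average of $\e(\ell j^2/d)$ over $j$ modulo $d$ has modulus $d^{-1/2}$ when $\gcd(2\ell,d)=1$.

\paragraph{Truncation.}
We first show that
\begin{equation}\label{eq:trunc}
\limsup_{X\to\infty}\Big(\frac1X\sum_{N\le X}|W_N(t)-W^Q_N|^2\Big)^{1/2}\ll_tQ^{-1/4}.
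\end{equation}
For $R=2^kQ\le X^{3/5}$, let $V_R(N)$ be the sum of $e^{i\psi_m(N)}/m$ over $R<m\le\min(2R,N^{3/5})$. Expand $X^{-1}\sum_{N\le X}|V_R(N)|^2$. The diagonal terms give $O(1/R)$. Each pair $m\ne m'$ gives a sum of $\e(\beta N^2)$ over an interval, where $\beta=\alpha(1/m-1/m')$ satisfies $R^{-2}\ll_t|\beta|\ll_tR^{-1}$. By \eqref{eq:vdc2}, the mean square of $V_R$ is $O_t(R^{-1/2}+R/X)$. The square roots of these bounds sum to $O_t(Q^{-1/4}+X^{-1/5})$. The finitely many $N<Q^{5/3}$ do not affect the limit, so \eqref{eq:trunc} follows.

By \eqref{eq:second} and \eqref{eq:trunc}, the sequence $\tK_n(t)$ is bounded in mean square. Moreover, its first two moments, and its means against bounded weights, can be computed with $W^Q_N$ in place of $W_N(t)$, followed by the limit $Q\to\infty$.

\paragraph{Parts (ii) and (iii).}
If $\alpha$ is irrational, the sequences $\sin\psi_m$ are orthogonal under $\Mean$, with mean $0$ and mean square $\frac12$. Hence $\Mean[W_N(t)]=0$ and $\Mean[W_N(t)^2]=\frac2{\pi^2}\sum_mm^{-2}=\frac14$. This proves (ii).

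If $t=2\pi^2$, then $\alpha=1$ and $\sin\psi_1=\sin(\pi^3/3-3\pi)$ for all $N$. This exceeds $2^{-1/2}$, because $\pi^3/3-3\pi=0.91\ldots$ lies in $(\pi/4,\pi/2)$. By Gauss's evaluation and convexity,
\[
\sum_{m\ge3}\frac{|\Mean[\sin\psi_m]|}m\le\sum_{m\ge3}m^{-3/2}\le\frac12\int_2^\infty x^{-3/2}\dd x=2^{-1/2}.
\]
So $\Mean[W_N(t)]>0$, which proves (iii).

\paragraph{A weighted mean.}
For (i), we use a Riesz product to favor those $N$ for which the terms with prime index have a common sign $\epsilon\in\{\pm1\}$. In the rest of this proof, $p$ and $q$ denote primes.

If $\alpha$ is irrational, put $b=1$ and $p_0=11$. If $\alpha=a/b$ with positive integers $a,b$, put $c=ab$ and $p_0=\max(11,c)$. For $y>p_0$ define
\[
\Pi(N)=\mathbf 1_{b\mid N}\prod_{p_0<p\le y}\big(1+\epsilon\sin\psi_p(N)\big)\ge0,\qquad\langle F\rangle=\frac{\Mean[F\Pi]}{\Mean[\Pi]}.
\]
Let $P(m)$ be the largest prime factor of $m$, with $P(1)=1$. Call $m$ \emph{exceptional} if it is composite and $m/P(m)\equiv\pm1\pmod{P(m)}$. We claim that $\Mean[\Pi]>0$ and that, with absolute constants,
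\begin{enumerate}[label=(\Alph*),itemsep=0pt]
\item $\langle\epsilon\sin\psi_p\rangle=\frac12+O(p^{-1/2})$ for $p_0<p\le y$;
\item $\langle e^{i\psi_m}\rangle=O(P(m)^{-1/2})$ if $P(m)>p_0$ and $m$ is neither exceptional nor a prime at most $y$.
\end{enumerate}

Suppose first that $\alpha$ is irrational. Then $\Pi$ is a linear combination of the sequences $\e(\alpha\xi N^2)$ with $\xi=\sum_p\delta_p/p$ and $\delta_p\in\{0,\pm1\}$. Different choices of $(\delta_p)$ give different $\xi$. By Weyl's theorem, $\Mean[\Pi]=1$ and (A) holds with no error term. Also $\langle e^{i\psi_m}\rangle=0$ unless $1/m=\sum_p\delta_p/p$ for some such choice. In that case $m$ is the product of the primes with $\delta_p\ne0$. Multiplying by $m$ and reducing modulo $P(m)$ gives $m/P(m)\equiv\pm1$. This proves (B).

Now suppose that $\alpha=a/b$, and write $N=bj$, so that $\alpha N^2=cj^2$. By the Chinese remainder theorem, the residues of $j$ modulo powers of distinct primes are independent, and they remain so after weighting by $\Pi$. Modulo $p^k$, the weighted density is proportional to $1+\epsilon\sin\psi_p$ if $p_0<p\le y$, and is uniform otherwise. By Gauss's evaluation, each normalizing factor is within $p^{-1/2}$ of $1$. Hence $\Mean[\Pi]>0$, and (A) follows from $\sin^2\psi_p=\frac12-\frac12\cos2\psi_p$.

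For (B), write $m=p^kd$ with $p=P(m)$ and $p\nmid d$. Then $1/m=\ell/p^k+\ell'/d$ for integers $\ell,\ell'$ with $\ell d\equiv1\pmod{p^k}$. By independence,
\[
|\langle e^{i\psi_m}\rangle|\le|\langle\e(c\ell j^2/p^k)\rangle| .
\]
The right side is a combination, with bounded coefficients, of Gauss averages modulo $p^k$. Their numerators are $c\ell$ and, if $p\le y$, also $c(\ell\pm p^{k-1})$. These are prime to $p$ unless $p\le y$, $k=1$ and $d\equiv\pm1\pmod p$. That case is excluded in (B), so the claim is proved.

\paragraph{Part (i).}
Mertens' estimate gives $\sum_{P(m)=p}1/m\le p^{-1}\prod_{q\le p}(1-1/q)^{-1}\ll p^{-1}\log p$. So the terms covered by (B), and the terms with $P(m)\le p_0$, contribute $O_t(1)$ to $\langle W_N^Q\rangle$.

The exceptional terms also contribute $O(1)$, because their reciprocals are summable. To see this, write $m=pd$ with $p=P(m)\ge11$, and put $Y=\exp(\log^2p)$ and $\delta=1/\log p$. The values $1<d\le Y$ with $d\equiv\pm1\pmod p$ have reciprocal sum $O(p^{-1}\log^2p)$. By Rankin's trick, the values $d>Y$ with no prime factor above $p$ have reciprocal sum at most
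\[
Y^{-\delta}\prod_{q\le p}(1-q^{\delta-1})^{-1}\ll p^{-1}(\log p)^{O(1)},
\]
since $q^{\delta-1}\le\min(e/q,2^{-1/2})$. Finally, $\sum_pp^{-2}(\log p)^{O(1)}$ converges.

Together with (A), this gives, for all $Q\ge y$,
\[
\langle\epsilon W_N^Q\rangle=\frac1\pi\sum_{p_0<p\le y}\frac1p+O_t(1),
\]
with a constant independent of $y$ and $Q$. Let $Q\to\infty$. Since $\sum1/p$ diverges, we can fix $y$ such that $\langle\epsilon\tK_n(t)\rangle>L$.

Suppose that $S=\{N:\epsilon\tK_n(t)>L\}$ had lower density zero. The weight $\Pi$ is bounded and $\tK_n(t)$ is bounded in mean square. By Cauchy--Schwarz, the contribution of $S$ to the weighted mean would tend to zero along some sequence $X\to\infty$. This would give $\langle\epsilon\tK_n(t)\rangle\le L$, a contradiction.\qed

\subsection{Proof of Theorem~\ref{thm:lp}}

\paragraph{Kernel bounds.}
Let $2\le q<\infty$, and let $q'\in(1,2]$ be the conjugate exponent. Lemma~\ref{lem:density}(a) and \eqref{eq:axis} give $|\widehat E_n|\le B_n\rho^{1/2}/N$. Apply the subadditive function $x\mapsto x^{q'/2}$ to \eqref{eq:rho} and integrate. By Lemma~\ref{lem:spectral} and the symmetry of the weights,
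\[
\int|\widehat E_n|^{q'}\ll_qB_n^{q'}\sum_m\Big(\frac{w_m}{N^2}\Big)^{q'/2}\ll B_n^{q'}\sum_mm^{-q'}\ll_qB_n^{q'}.
\]
The Hausdorff--Young inequality now gives $\|E_n\|_q\ll_qB_n$.

For smaller $q$, consider the line $s=-\frac14+i\omega$. There $|G_n|\le B_n/|s+1|$, and \eqref{eq:decay} gives $1-|\Theta|^2\gg N^2/(N^2+\omega^2)$. Hence
\[
|\tG_n|^2=\frac{|G_n|^2\,\Re Z}{1-|\Theta|^2}\ll B_n^2\Big(\frac1{1+\omega^2}+\frac1{N^2}\Big)\Re Z .
\]
On this line, Poisson's formula gives $\int(1+\omega^2)^{-1}\Re Z\dd\omega=\pi Z(\frac34)\ll1$, and Lemma~\ref{lem:spectral} gives $\int\Re Z\dd\omega=\pi N^2/2$. By Plancherel's theorem, applied to $\tG_n$ and to $G_n$,
\begin{equation}\label{eq:weighted}
\|e^{t/4}E_n\|_2\ll B_n .
\end{equation}
Cauchy--Schwarz gives the bound for $q=1$, and H\"older's inequality gives it for $1<q<2$.

\paragraph{Convergence.}
Let $\eta=|\Theta(i\omega)|$. By \eqref{eq:axis}, the whole vector $\widehat E$ satisfies
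\begin{equation}\label{eq:whole}
|\widehat E(\omega)|=\frac{\eta\sqrt{1-\eta^2}}{|1+\Theta|}\le\frac{\eta\sqrt{1-\eta^2}}{1-\eta}=(1+\eta)\frac{|\omega|}N .
\end{equation}
So for $u\in C_c^\infty$ we have $E_n*u\to0$ in $H^1$, and hence uniformly. These functions are supported in a fixed half-line $[t_0,\infty)$, and $\|e^{t/4}(E_n*u)\|_2$ is bounded by \eqref{eq:weighted}. They therefore also tend to zero in $L^1$, and so in every $L^r$.

If $(p,r)\ne(1,\infty)$, the exponent defined by $1/q=1+1/r-1/p$ lies in $[1,\infty)$. By Young's inequality, the maps $u\mapsto E_n*u$ from $L^p$ to $L^r$ are uniformly bounded. Since $C_c^\infty$ is dense in $L^p$, they tend to zero at every $u$.

From $L^1$ to $L^\infty$, the map has norm $\|E_n\|_\infty\ge|E_n(1)|$. This is unbounded by Theorem~\ref{thm:point}. The uniform boundedness principle gives $u\in L^1$ with $\sup_N\|E_n*u\|_\infty=\infty$.\qed

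\subsection{Proof of Theorem~\ref{thm:rates}}

\paragraph{Parts (i) and (ii).}
By Cauchy--Schwarz, its equality case, and Lemma~\ref{lem:density}(a),
\[
\varepsilon_\sigma^2=\frac1{2\pi N^2}\int\frac{\omega^2|G_n|^2\rho}{(1+\omega^2)^\sigma}\dd\omega .
\]
The case $\sigma=0$ follows from \eqref{eq:energy}. For $\sigma>\frac12$, Lemma~\ref{lem:density}(e) shows that the part of the integral with $|\omega|>R$ is $O(R^{1-2\sigma})$ uniformly in $N$. We may therefore replace $\rho$ by $1$ in the limit. The same argument, with $|\widehat u|^2$ in place of $(1+\omega^2)^{-\sigma}$, proves (ii).

Let $0<\sigma\le\frac12$. By \eqref{eq:partial} and Lemma~\ref{lem:density}(c), replacing $\omega^2|G_n|^2$ by $2n+1$ changes the integral by $O(1)$. Insert the identity
\[
(1+\omega^2)^{-\sigma}=\frac{2\sin\pi\sigma}\pi\int_1^\infty\frac{x\,(x^2-1)^{-\sigma}}{x^2+\omega^2}\dd x
\]
and use Lemma~\ref{lem:density}(b). This gives
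\[
N^2\varepsilon_\sigma^2=(2n+1)\frac{\sin\pi\sigma}\pi\int_1^\infty\frac{Z(x)}{(x^2-1)^\sigma}\dd x+O(1).
\]
If $\sigma=\frac12$, Lemma~\ref{lem:density}(d) lets us replace $Z$ by $\mathbf 1_{[1,N^2]}$ at a cost of $O(1)$. The integral is then $2\log N+O(1)$, as required.

If $\sigma<\frac12$, discard the range $x\le2$ and substitute $x=N^2y$. By \eqref{eq:scaling},
\[
Z(N^2y)\to\tanh\frac1{2y}=\sum_m\frac{4y}{1+\pi^2m^2y^2}.
\]
Lemma~\ref{lem:density}(d) supplies the integrable majorant $O(y^{-2\sigma}\min(1,1/y))$. So the integral is asymptotic to
\[
N^{2-4\sigma}\sum_m\int_0^\infty\frac{4y^{1-2\sigma}}{1+\pi^2m^2y^2}\dd y=N^{2-4\sigma}\frac{2\pi}{\sin\pi\sigma}\sum_m(\pi m)^{2\sigma-2}.
\]

\paragraph{Part (iii).}
The inequality follows from \eqref{eq:whole}. Since $\tA$ is normal with spectrum on $\Re s=-\frac12$, we have $|\tG(i\omega)|\le|B|=N$. Also $|G(i\omega)|\le1$, so $|\widehat E|\le2N$. Multiplying this by \eqref{eq:whole} gives $|\widehat E(\omega)|^2\le4|\omega|$. Dominated convergence now proves convergence for every $u\in H^{1/2}$.

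By \eqref{eq:scaling} and the intermediate value theorem, there are frequencies $\omega\sim N^2/\pi$ at which $\Theta(i\omega)$ is real and negative. At these frequencies \eqref{eq:whole} is an equality and $\eta\to1$, so the constant $2$ cannot be lowered. They also show that $u\mapsto E*u$ has norm $\gg N^{1-2\sigma}$ from $H^\sigma$ to $L^2(\R;\ell^2)$. For $\sigma<\frac12$, the uniform boundedness principle gives an input with unbounded error.\qed

\subsection{Proof of Theorem~\ref{thm:repair}}

Let $A_M$ be the leading $M\times M$ block of $A$. Put $v=(K_0,\dots,K_{M-1})^\top$ and $\kappa=\sum_{n<M}B_nK_n$. Derivatives in this proof are taken on $(0,\infty)$. Then $v'=A_Mv$, and $\kappa$ has Laplace transform $1-\Theta_M$.

The identity $A+A^\top=-I-BB^\top$ gives $(|v|^2)'=-|v|^2-\kappa^2$. Also $|v(0)|^2=M^2$, and $\|v\|_2^2=M/2$ by \eqref{eq:axis}. Integrating gives
\begin{equation}\label{eq:kappa}
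\|\kappa\|_2^2=M^2-M/2 .
\end{equation}

\paragraph{Upper bounds.}
Since $A$ is triangular, $(e^{tA}b_M)_n=K_n(t)$ for $n<M$. Lemmas~\ref{lem:transfer} and~\ref{lem:density}(a) therefore give
\begin{equation}\label{eq:D}
|\widehat D_n|^2=|G_n|^2\,\frac{\omega^2+M^2}{N^2}\,|1-\Theta_M|^2\rho .
\end{equation}
By \eqref{eq:axis}, the sum over $n<M$ is $M^2N^{-2}|1-\Theta_M|^2\rho$. The function $(1-\Theta_M(s))(1-\Theta_M(-s))$ is even, vanishes at infinity, and has only simple poles, all in $\{\pm1,\dots,\pm M\}$. So Lemma~\ref{lem:density}(c) removes the factor $\rho$ from the integral. Thus $\sum_{n<M}\|D_n\|_2^2=M^2N^{-2}\|\kappa\|_2^2$, and \eqref{eq:kappa} gives the stated value.

Next, Cauchy--Schwarz and \eqref{eq:axis} give $|1-\Theta_M|\le M^2/\sqrt{\omega^2+M^2}$. By \eqref{eq:D} and Fourier inversion,
\[
\sup_t|D_n(t)|\le\frac{B_nM^2}{2\pi N}\int\Big(\frac{\rho(\omega)}{1+\omega^2}\Big)^{1/2}\dd\omega .
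\]
By Cauchy--Schwarz and Lemma~\ref{lem:density}(e), the range $|\omega|\le1$ contributes $O(1)$ to the integral, and each range $R<|\omega|\le2R$ contributes $O(\min(1,N/\sqrt R))$. The total is $O(\log N)$.

\paragraph{Lower bound.}
We compute the distance to $\mathcal V_N$ with a Blaschke product, as in the classical proof of the M\"untz--Sz\'asz theorem. The Laplace transforms of the elements of $\mathcal V_N$ are the functions $F/\chi$, where $F$ is a polynomial of degree less than $N$. Let $\beta(s)=\chi(-s)/\chi(s)$, which has modulus one on the imaginary axis. For $k>0$,
\[
\frac1{s+k}=\frac{\chi(s)-\beta(k)\chi(-s)}{(s+k)\chi(s)}+\frac{\beta(k)\beta(s)}{s+k}.
\]
The numerator of the first term vanishes at $s=-k$, so this term is the transform of an element of $\mathcal V_N$. The second term vanishes at every $-\overline{\lambda_m}$, so it is the transform of a function orthogonal to $\mathcal V_N$. Since multiplication by $\beta$ is an isometry, the distance from $\sum_kc_ke^{-kt}$ to $\mathcal V_N$ equals $\|\sum_k\beta(k)c_ke^{-kt}\|_2$.

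For integers $1\le k<N$, one of the two products in $\chi$ vanishes at $k$ and the other vanishes at $-k$. Hence
\[
\beta(k)=(-1)^N\frac{\prod_{j=0}^{N-1}(k+j)}{\prod_{j=1}^{N}(k+j)}=(-1)^N\frac k{N+k}.
\]
The matrix $A_M$ has the simple eigenvalues $-1,\dots,-M$. Expanding $v$ in its eigenvectors gives
\[
\sum_{n<M}\operatorname{dist}(K_n,\mathcal V_N)^2=\|(N-A_M)^{-1}v'\|_2^2\ge\frac{\|v'\|_2^2}{(N+M^2)^2}.
\]
Here we used that $A_M$ has operator norm at most $M^2$, because $|A_{nk}|\le B_nB_k$. Finally, $|\kappa'|\le M|v'|$ and \eqref{eq:kappa} give
\[
M^4=\kappa(0)^2=-2\int_0^\infty\kappa\kappa'\dd t\le2M^2\|v'\|_2 .
\]
So $\|v'\|_2\ge M^2/2$, which proves (ii).\qed

\end{document}
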